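# Stokes flow without the discrete inf-sup condition: consistency enforcement and early termination of MINRES and GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unstable velocity–pressure pairs lead to Stokes systems that may be singular, inconsistent, or locked. We show that, for every conforming pair, accurate approximations can still be obtained from these systems, on a single mesh and without stabilization terms. The errors are bounded in terms of a weighted sum $\mathcal E_h$ of best approximation errors for the solution and for a sequence of auxiliary Stokes problems. Removing from the right-hand side its Schur complement eigencomponents below a fixed threshold gives errors $O(\mathcal E_h)$. On the unmodified system, block preconditioned MINRES and GMRES, with exact velocity solves, the natural inner product and a suitable initial guess, reach any tolerance $\tau\ge16\mathcal E_h$ in $O(|\log\tau|)$ steps. The first iterate to do so has velocity error $O(\tau|\log\tau|^{1/2})$ and pressure error $O(\tau|\log\tau|)$. For MINRES and general subspaces these factors are sharp, and a polynomial filter removes them. With larger powers of the logarithm, the GMRES result extends to Oseen flow. For smooth data on suitably graded meshes of polygons, $\mathcal E_h$ has optimal order in every polynomial degree.

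## 1 Introduction

This paper concerns conforming finite element approximations of the Stokes problem

$$
-\mu\Delta\mathbf u+\nabla p=\mathbf f,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=\mathbf g\quad\text{on }\partial\Omega. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$ $(d=2,3)$ is a bounded Lipschitz domain, $\mathbf f\in H^{-1}(\Omega)^d$, the datum $\mathbf g\in H^{1/2}(\partial\Omega)^d$ has zero net flux, and $p$ has mean zero.

Huang and Wang [17] observed that approximating $\mathbf g$ generally makes the lowest-order weak Galerkin system for (1.1) inconsistent. They removed the constant pressure mode from its right-hand side and showed that the order of convergence is retained. They also proved that block preconditioned MINRES and GMRES then converge independently of the mesh size and of $\mu$. Both results use the discrete inf-sup condition, as does the standard theory [6, 12].

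Without that condition, consistency does not ensure accuracy. The $P_1$–$P_0$ pair on a uniform mesh of a square with parallel diagonals is the classical example. For $\mathbf g=0$ the system is consistent, but its velocity is zero for every $\mathbf f$.

Our aim is to show that neither consistency nor discrete stability is needed. Let $\beta$ be the inf-sup constant of the *continuous* problem and fix $0<\theta<\beta^2$. In Section 2 we define a quantity $\mathcal E_h=\mathcal E_h(\theta)$ that involves only best approximation errors. We prove the following for arbitrary conforming spaces, assuming exact arithmetic and exact solves with the velocity block.

1. If all Schur complement eigencomponents with eigenvalue at most $\theta$ are removed from the right-hand side, the velocity and pressure errors are at most $3\theta^{-1/2}\mathcal E_h$ and $3\theta^{-1}\mathcal E_h$ (Theorem 3.1). A polynomial filter attains the same order without computing eigenvectors (Theorem 3.2).
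2. Apply the solvers of [17] to the *unmodified* system, with the inner product and initial guesses of Section 4.2. Stopped at a tolerance $\tau\ge16\mathcal E_h$, they have errors $O(\tau)$ up to logarithms. There is also a stopping rule that needs no estimate of $\mathcal E_h$ (Theorem 4.1). The logarithms are sharp for MINRES over general subspaces (Proposition 4.2).
3. With larger powers of the logarithm, the GMRES result holds for Oseen flow and, on quasi-uniform meshes, for the Euclidean inner product (Theorem 4.2).

In the $P_1$–$P_0$ example with $\mathbf f\in L^2$, the MINRES velocities therefore tend to zero, but within $O(|\log h|^{3/2})$ steps they pass within $O(h|\log h|)$ of the true velocity in $H^1$.

Unstable pairs have a long history. Spurious modes and the associated eigenproblem were studied in [24, 26], and the splitting of pressures into stable and unstable parts is discussed in [6]. Error estimates are known for particular pairs on particular meshes, for example [20]. Uzawa methods that avoid the discrete inf-sup condition were developed in [3, 5, 9, 11, 22]. We share their idea of relying on the stability of the continuous problem, but those methods enlarge the spaces during the iteration. The cascadic method of [2] stops at the level of the discretization error and assumes stable pairs.

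For self-adjoint semidefinite operators, the regularizing effect of stopping a minimal residual method by the discrepancy principle is due to Nemirovskii [25]; see also Hanke [16]. The GMRES result in [7] assumes finite termination for exact data. As in [16, 25], we control the reciprocal roots of the residual polynomial. Our argument for doing so (Section 4.1) is different and applies to nonnormal operators. We know of no earlier single-mesh estimates of this kind for arbitrary pairs.

Section 2 describes the discretization, and Section 3 treats consistency enforcement. MINRES and GMRES are analyzed in Section 4. Section 5 derives rates for specific spaces, and Section 6 gives conclusions.

## 2 Conforming discretization for Stokes flow

Replacing $\mathbf u,\mathbf g$ by $\mu\mathbf u,\mu\mathbf g$, we take $\mu=1$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_s$ for the $H^s$ norm, and put $|\mathbf v|=\|\nabla\mathbf v\|$. The space $\mathbf V=H_0^1(\Omega)^d$ carries the norm $|\cdot|$. Recall that $\|\nabla\cdot\mathbf v\|\le|\mathbf v|$ on $\mathbf V$, that $\|\nabla\cdot\mathbf v\|\le2|\mathbf v|$ on $H^1(\Omega)^d$, and that

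$$
\beta=\inf_{q\in L_0^2(\Omega)}\sup_{\mathbf v\in\mathbf V}\frac{(q,\nabla\cdot\mathbf v)}{\|q\|\,|\mathbf v|}\in(0,1].
$$

Let $\mathbf V_h\subset\mathbf V$ and $W_h\subset L^2(\Omega)$ be any finite-dimensional spaces, and let $Q_h$ be the $L^2$ projection onto $W_h$. Let $\mathbf g_h\in H^1(\Omega)^d$ carry the approximate boundary values. Its net flux need not vanish. The scheme seeks $\mathbf u_h\in\mathbf g_h+\mathbf V_h$ and $p_h\in W_h$ with

$$
(\nabla\mathbf u_h,\nabla\mathbf v)-(p_h,\nabla\cdot\mathbf v)=\langle\mathbf f,\mathbf v\rangle,\qquad(\nabla\cdot\mathbf u_h,q)=0 \tag{2.1}
$$

for all $\mathbf v\in\mathbf V_h$ and $q\in W_h$. Identifying functions with coefficient vectors, we write this as

$$
\mathcal A\begin{bmatrix}\mathbf u_h-\mathbf g_h\\p_h\end{bmatrix}=\begin{bmatrix}\mathbf b_1\\\mathbf b_2\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}A&-B^T\\-B&0\end{bmatrix}. \tag{2.2}
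$$

This system may have no solution.

For $q\in W_h$, let $\mathbf u_h(q)$ solve the first equation of (2.1) with pressure $q$. Then $\mathbf u_h(q)=\mathbf u_h(0)+G_hq$, where $G_h=A^{-1}B^T$ is the adjoint of $Q_h\nabla\cdot:\mathbf V_h\to W_h$. With $M_p$ the pressure mass matrix, put

$$
S_h=G_h^*G_h=M_p^{-1}BA^{-1}B^T,\qquad b=-Q_h\nabla\cdot\mathbf u_h(0).
$$

The operator $S_h$ is self-adjoint in $L^2$, and

$$
0\le S_h\le I,\qquad |G_hq|=\|S_h^{1/2}q\|,\qquad b-S_hq=-Q_h\nabla\cdot\mathbf u_h(q). \tag{2.3}
$$

Thus (2.2) is equivalent to $S_hp_h=b$ together with $\mathbf u_h=\mathbf u_h(p_h)$.

We now define the auxiliary problems. Set $\phi_0=p$. For $j\ge1$, let $(\mathbf z_j,\phi_j)\in\mathbf V\times L_0^2(\Omega)$ solve

$$
-\Delta\mathbf z_j+\nabla\phi_j=0,\qquad\nabla\cdot\mathbf z_j=\phi_{j-1}. \tag{2.4}
$$

Measuring velocity distances in $|\cdot|$ and pressure distances in $\|\cdot\|$, put

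$$
\varepsilon_0=\operatorname{dist}(\mathbf u,\mathbf g_h+\mathbf V_h)+\operatorname{dist}(p,W_h),\qquad
\varepsilon_j=\operatorname{dist}(\mathbf z_j,\mathbf V_h)+\operatorname{dist}(\phi_j,W_h).
$$

Throughout the paper $0<\theta<\beta^2$, and

$$
\mathcal E_h=\sum_{j\ge0}\theta^j\varepsilon_j. \tag{2.5}
$$

Some term beyond $\varepsilon_0$ is needed. If $\mathbf u=0$ and $p\in W_h$ is a spurious mode, then $\varepsilon_0=0$, but (2.2) is the same as for the zero solution.

**Lemma 2.1.** *We have $\|\phi_j\|\le\beta^{-2j}\|p\|$, and (2.5) converges. Moreover, $\mathcal E_h\to0$ along any sequence of spaces that is asymptotically dense in $\mathbf V\times L_0^2(\Omega)$ and for which $\varepsilon_0\to0$.*

*Proof.* From (2.4), $\beta\|\phi_j\|\le|\mathbf z_j|\le\|\phi_j\|$ and $|\mathbf z_j|^2=(\phi_j,\phi_{j-1})$. Hence $\beta^2\|\phi_j\|\le\|\phi_{j-1}\|$, and $\varepsilon_j\le2\beta^{-2j}\|p\|$ for $j\ge1$. Dominated convergence gives the last assertion. ∎

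**Lemma 2.2.** *We have $|\mathbf u-\mathbf u_h(Q_hp)|\le\varepsilon_0$. There are $\eta_j\in W_h$, with $\|\eta_0\|\le2\varepsilon_0$ and $\|\eta_j\|\le\varepsilon_j$ for $j\ge1$, such that for every $m\ge0$*

$$
b=S_hQ_hp+\eta_0,\qquad Q_hp=\sum_{j=1}^mS_h^{j-1}\eta_j+S_h^mQ_h\phi_m. \tag{2.6}
$$

*Proof.* Let $R_h\mathbf u$ be the best approximation of $\mathbf u$ in $\mathbf g_h+\mathbf V_h$. For $\mathbf v\in\mathbf V_h$,

$$
(\nabla(R_h\mathbf u-\mathbf u_h(Q_hp)),\nabla\mathbf v)=(p-Q_hp,\nabla\cdot\mathbf v).
$$

Therefore $|R_h\mathbf u-\mathbf u_h(Q_hp)|\le\|p-Q_hp\|$, which proves the first claim. The same argument gives $|\mathbf z_j-G_hQ_h\phi_j|\le\varepsilon_j$. Define

$$
\eta_0=Q_h\nabla\cdot(\mathbf u-\mathbf u_h(Q_hp))=b-S_hQ_hp,
$$

$$
\eta_j=Q_h\nabla\cdot(\mathbf z_j-G_hQ_h\phi_j)=Q_h\phi_{j-1}-S_hQ_h\phi_j.
$$

These satisfy the stated bounds, and the sum in (2.6) telescopes. ∎

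## 3 Consistency enforcement and error estimates for arbitrary pairs

Let $\Pi_\lambda$ be the orthogonal projection onto the span of the eigenvectors of $S_h$ with eigenvalues in $[0,\lambda]$. An unstable pair may have many small eigenvalues. The next lemma shows that the data and the exact pressure have only small components along them.

**Lemma 3.1.** *We have $\theta\|\Pi_\theta Q_hp\|\le\mathcal E_h-\varepsilon_0$ and $\|\Pi_\theta b\|\le2\mathcal E_h$.*

*Proof.* Apply $\Pi_\theta$ to (2.6) and use $\|\Pi_\theta S_h^j\|\le\theta^j$. The remainder is at most $(\theta/\beta^2)^m\|p\|$, which tends to zero. This proves the first bound. Then $\|\Pi_\theta b\|\le\mathcal E_h-\varepsilon_0+2\varepsilon_0\le2\mathcal E_h$. ∎

**Lemma 3.2.** *For $q\in W_h$ and $0<\lambda\le\theta$,*

$$
\max\{\lambda^{1/2}|\mathbf u-\mathbf u_h(q)|,\ \lambda\|p-q\|\}\le3\mathcal E_h+\|(I-\Pi_\lambda)(b-S_hq)\|+\lambda\|\Pi_\lambda q\|. \tag{3.1}
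$$

*Proof.* Let $e=q-Q_hp$. By the spectral theorem, both $\lambda\|e\|$ and $\lambda^{1/2}\|S_h^{1/2}e\|$ are at most

$$
\|(I-\Pi_\lambda)S_he\|+\lambda\|\Pi_\lambda e\|.
$$

We have $S_he=\eta_0-(b-S_hq)$, and Lemma 3.1 gives $\lambda\|\Pi_\lambda e\|\le\lambda\|\Pi_\lambda q\|+\mathcal E_h-\varepsilon_0$. Finally, $\|p-q\|\le\varepsilon_0+\|e\|$ and $|\mathbf u-\mathbf u_h(q)|\le\varepsilon_0+\|S_h^{1/2}e\|$. The terms not involving $q$ add up to at most $\mathcal E_h+2\varepsilon_0$. ∎

We modify (2.2) by replacing $\mathbf b_2$ with

$$
\tilde{\mathbf b}_2=\mathbf b_2+M_p\Pi_\theta b. \tag{3.2}
$$

Suppose the pressures are piecewise constant and only the constant mode has eigenvalue at most $\theta$. Then (3.2) subtracts $\alpha_h|K|/|\Omega|$ on each element $K$, where $\alpha_h$ is the net flux of $\mathbf g_h$. For elements of equal volume this is the modification in [17].

**Theorem 3.1.** *For any $\mathbf V_h$, $W_h$, $\mathbf g_h$ and $0<\theta<\beta^2$, the modified system is consistent. Its unique velocity and its pressure of least $L^2$ norm satisfy*

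$$
|\mathbf u-\mathbf u_h|\le3\theta^{-1/2}\mathcal E_h,\qquad\|p-p_h\|\le3\theta^{-1}\mathcal E_h.
$$

*Proof.* The modified system reduces to $S_hp_h=(I-\Pi_\theta)b$. This is solvable, and its solution of least norm has $\Pi_\theta p_h=0$. The velocity is unique since $\ker S_h=\ker G_h$. Apply (3.1) with $\lambda=\theta$. ∎

The modified scheme is the Galerkin method for $\mathbf V_h\times(I-\Pi_\theta)W_h$, whose inf-sup constant is at least $\theta^{1/2}$. Thus every conforming pair contains a stable pair whose approximation error is controlled by $\mathcal E_h$.

The projection need not be computed. As in principal component regression [14], it can be replaced by a polynomial. Given $0<\tau<\|b\|$ and $0<\vartheta\le1$, set

$$
n=\Big\lceil\frac8\vartheta\log\frac{2\|b\|}\tau\Big\rceil,\qquad
\rho(t)=\sum_{0\le i\le n\vartheta/2}\binom nit^i(1-t)^{n-i},\qquad\pi(t)=\frac{1-\rho(t)}t.
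$$

Try $\vartheta=1,\frac12,\frac14,\dots$ and accept the first $q=\pi(S_h)b$ with $\|b-S_hq\|\le\tau$. If $\tau\ge\|b\|$, take $q=0$. The only input is $\tau$.

**Theorem 3.2.** *If $\tau>0$ and $\tau\ge4\mathcal E_h$, this procedure uses at most $C\theta^{-1}(1+\log^+(\|b\|/\tau))$ applications of $S_h$, with an absolute constant $C$. Its output satisfies*

$$
|\mathbf u-\mathbf u_h(q)|\le4\theta^{-1/2}\tau,\qquad\|p-q\|\le4\theta^{-1}\tau.
$$

*Proof.* If $\tau\ge\|b\|$, use (3.1) directly. Otherwise, note that $\rho(t)$ is the probability that a binomial variable with parameters $n,t$ is at most $n\vartheta/2$. Thus $0\le\rho\le1$ on $[0,1]$, and Markov's inequality gives $0\le\pi\le2/\vartheta$ there. Chernoff's inequality gives $\rho\le e^{-n\vartheta/8}\le\tau/(2\|b\|)$ on $[\vartheta,1]$.

Once $\vartheta\le\theta$, Lemma 3.1 yields $\|\rho(S_h)b\|\le2\mathcal E_h+\tau/2\le\tau$. The accepted value therefore exceeds $\theta/2$, and summing the degrees gives the operation count. Moreover, $\theta\|\Pi_\theta q\|\le4\|\Pi_\theta b\|\le8\mathcal E_h$. The right-hand side of (3.1) with $\lambda=\theta$ is at most $11\mathcal E_h+\tau\le4\tau$. ∎

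## 4 Convergence analysis of MINRES and GMRES for the unmodified system

A minimal residual method chooses its polynomial from the data, and a root near zero can amplify the unstable modes. We first show that such roots cannot appear while the residual is still large.

### 4.1 Roots of minimal residual polynomials

Let $T$ act on a finite-dimensional real inner product space, which we complexify when needed. Given $r_0$, let $r_k=\rho_k(T)r_0$ have least norm among polynomials of degree at most $k$ with $\rho_k(0)=1$. Optimality gives

$$
(\pi(T)r_0,r_k)=\pi(0)\|r_k\|^2\qquad\text{for all complex polynomials with }\deg\pi\le k. \tag{4.1}
$$

Call step $k$ *productive* if $\|r_k\|<\|r_{k-1}\|$. Then $r_k$ cannot be represented by a complex polynomial of lower degree with value 1 at zero. It follows that no nonzero $\pi$ with $\deg\pi\le k$ and $\pi(0)=0$ has $\pi(T)r_0=0$, since a multiple of some $z^i\pi$ would lower the degree of $\rho_k$. Thus $\rho_k$ is unique, and we can write

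$$
\rho_k(z)=\prod_{j=1}^k(1-\sigma_jz),\qquad|\sigma_1|\ge\dots\ge|\sigma_k|>0,\qquad\Sigma_k=\sum_{j=1}^k|\sigma_j|.
$$

We put $\Sigma_0=0$. The numbers $1/\sigma_j$ are the harmonic Ritz values, so $\Sigma_k$ is computable. The coefficient of $z^i$ in $\rho_k$ has modulus at most $\Sigma_k^i/i!$.

For $y=\prod_{i\ne j}(I-\sigma_iT)r_0$ we have $Ty\ne0$, and $r_k=y-\sigma_jTy$ is orthogonal to $Ty$. Hence

$$
\sigma_j=(y,Ty)/\|Ty\|^2. \tag{4.2}
$$

**Lemma 4.1.** *Let step $k$ be productive, and suppose $\|e^{-tT}\|\le\kappa$ for $t\ge0$. For $1\le m\le k$, let $\chi_m(z)=\prod_{j>m}(1-\sigma_jz)$, and let $\omega_m$ be the convolution on $[0,\infty)$ of the functions $\sigma_j^{-1}e^{-t/\sigma_j}$, $j\le m$. Then, for all $t\ge0$,*

$$
1\le\frac{\|e^{-tT}\chi_m(T)r_0\|}{\|r_{k-1}\|}+(1+\kappa)\int_0^t|\omega_m|. \tag{4.3}
$$

*Proof.* Put $F(t)=(e^{-tT}\chi_m(T)r_0,r_{k-1})/\|r_{k-1}\|^2$. For $i<m$, the polynomial $z^i\chi_m$ has degree at most $k-1$. By (4.1) at step $k-1$, the function $F-1$ and its first $m-1$ derivatives vanish at zero. Moreover,

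$$
\prod_{j\le m}\Big(1+\sigma_j\frac d{dt}\Big)(F-1)=\frac{(e^{-tT}r_k,r_{k-1})}{\|r_{k-1}\|^2}-1=:\psi(t),
$$

and $|\psi|\le1+\kappa$. Solving this initial value problem gives $F-1=\omega_m*\psi$, which implies (4.3). ∎

**Lemma 4.2.** *Let step $k$ be productive and let $D>0$.*

*(a) If the numerical range of $T$ lies in the sector $|\arg z|\le\pi/6$, and $\|r_{k-1}\|>2\|e^{-DT}r_0\|$, then $\Sigma_k\le60D$.*

*(b) If $\|T^je^{-tT}\|\le\kappa^{j+1}j!\,t^{-j}$ for all $j\ge0$ and $t>0$, and $\|r_{k-1}\|>4\kappa\|e^{-DT}r_0\|$, then $\Sigma_k\le D(ek)^\gamma$ with $\gamma=8e^2\kappa^2$.*

*Proof.* (a) Here $e^{-tT}$ is a contraction, so (4.3) with $m=k$ gives $\int_0^D|\omega_k|>1/4$. By (4.2), each $\sigma_j$ lies in the sector. For $\sigma=|\sigma|e^{i\alpha}$ in the sector and $s=x+iy$ with $x\ge0$,

$$
\begin{aligned}
|1+\sigma s|^2|1+\bar\sigma s|^2&=(1+|\sigma s|^2+2|\sigma|x\cos\alpha)^2-4|\sigma|^2y^2\sin^2\alpha\\
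&\ge(1+|\sigma|x+|\sigma|^2y^2)^2-|\sigma|^2y^2\\
&\ge(1+|\sigma|x+|\sigma|^2y^2/2)^2.
\end{aligned}
$$

Since $\rho_k$ is real, the $\sigma_j$ are closed under conjugation. The Laplace transform of $\omega_k$ is $\prod_j(1+\sigma_js)^{-1}$, so Plancherel's theorem gives

$$
\begin{aligned}
\int_0^\infty e^{-2xt}|\omega_k|^2dt&\le\frac1{2\pi}\int_{\mathbb R}\frac{dy}{1+|\sigma_1|^2y^2/2}\ \prod_{j\ge2}\frac1{1+|\sigma_j|x}\\
&=\frac1{\sqrt2|\sigma_1|}\prod_{j\ge2}\frac1{1+|\sigma_j|x}.
\end{aligned}
$$

First take $x=0$. The Cauchy–Schwarz inequality gives $1/16<D/(\sqrt2|\sigma_1|)$, so $|\sigma_1|<12D$.

Next take $x=1/|\sigma_1|$, and use $1+\xi\ge2^\xi$ on $[0,1]$. Then

$$
\frac1{16}<\frac{e^{2xD}}{2x}\cdot\frac x{\sqrt2}\,2^{1-x\Sigma_k}\le e^{2xD}2^{-x\Sigma_k}.
$$

Hence $\Sigma_k<2D/\log2+4|\sigma_1|<60D$.

(b) Put $a_m=\sum_{j>m}|\sigma_j|$ and $D_m=D+2\kappa a_m$. The coefficients of $\chi_m$ are bounded by $a_m^i/i!$, so

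$$
\|\chi_m(T)e^{-2\kappa a_mT}\|\le\kappa\sum_{i\ge0}2^{-i}=2\kappa.
$$

Since $\kappa\ge1$, (4.3) at $t=D_m$ gives $\int_0^{D_m}|\omega_m|>1/(4\kappa)$.

Each factor of $\omega_m$ is bounded by $|\sigma_m|^{-1}e^{t/|\sigma_m|}$. With $\xi=D_m/(m|\sigma_m|)$, it follows that

$$
\int_0^{D_m}|\omega_m|\le\frac{e^{m\xi}(m\xi)^m}{m!}\le(\xi e^{1+\xi})^m.
$$

Consequently $\xi\ge1/(4e^2\kappa)$, and $D_{m-1}=D_m+2\kappa|\sigma_m|\le(1+\gamma/m)D_m$. As $D_k=D$, we obtain $\Sigma_k\le D_0\le D(ek)^\gamma$. ∎

### 4.2 Block diagonal and block triangular Schur complement preconditioning

Following [17], we apply MINRES to $\mathcal P_d^{-1}\mathcal A$ and unrestarted GMRES to $\mathcal P_t^{-1}\mathcal A$, where

$$
\mathcal P_d=\begin{bmatrix}A&0\\0&M_p\end{bmatrix},\qquad\mathcal P_t=\begin{bmatrix}A&0\\-B&-M_p\end{bmatrix}.
$$

Both methods use the norm $\|(\mathbf v,q)\|=(|\mathbf v|^2+\|q\|^2)^{1/2}$, which is the usual one for preconditioned MINRES. The initial pressure is zero. MINRES starts from the velocity $\mathbf u_h(0)$, while GMRES may start from any velocity in $\mathbf g_h+\mathbf V_h$. Starting from $\mathbf u_h(0)$ gives $\|r_0\|=\|b\|\le\|p\|+2\varepsilon_0$.

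**Block diagonal preconditioning.** We use the reduction of [13]. Let $\mathcal K_k=\operatorname{span}\{b,\dots,S_h^{k-1}b\}$. The operator $\mathcal P_d^{-1}\mathcal A$ maps $(G_hq',q)$ to $(G_h(q'-q),-S_hq')$, and the initial residual is $(0,-b)$. By induction, the Krylov spaces of steps $2k$ and $2k+1$ are $G_h\mathcal K_k\times\mathcal K_k$ and $G_h\mathcal K_k\times\mathcal K_{k+1}$.

The correction $(G_hq',q)$ leaves the residual $(G_h(q-q'),S_hq'-b)$. Hence odd steps make no progress, and at step $2k$ the function $q'$ minimizes $\|b-S_hq'\|$ over $\mathcal K_k$. If that step is productive, $S_h$ is injective on $\mathcal K_k$, so $q=q'$. We count MINRES steps in pairs, and identify the method with that of Section 4.1 for $T=S_h$ and $r_0=b$.

**Block triangular preconditioning.** In this case

$$
T=\begin{bmatrix}I&-G_h\\0&S_h\end{bmatrix},\qquad
e^{-zT}=\begin{bmatrix}e^{-z}I&G_h\int_0^ze^{-(z-\zeta)}e^{-\zeta S_h}d\zeta\\0&e^{-zS_h}\end{bmatrix}. \tag{4.4}
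$$

The preconditioned residual of an approximation $(\mathbf v,q)$ is $(\mathbf u_h(q)-\mathbf v,\,b-S_hq)$.

For complex $y=(\mathbf v,q)$, put $\mathbf w=G_hq$. Then $(Ty,y)=|\mathbf v|^2+|\mathbf w|^2-(\nabla\mathbf w,\nabla\mathbf v)$. The last term has modulus at most half the sum of the first two, so the numerical range lies in $|\arg z|\le\pi/6$. Also $\|Ty\|^2\le|\mathbf v-\mathbf w|^2+|\mathbf w|^2$, which gives

$$
\|Ty\|^2\le2\operatorname{Re}(Ty,y). \tag{4.5}
$$

Both properties hold for $T=S_h$ as well.

For either method, with $\pi_k(z)=(1-\rho_k(z))/z$, the iterates $(\mathbf u^k,p^k)$ at step zero and at productive steps satisfy

$$
p^k=\pi_k(S_h)b,\qquad\|b-S_hp^k\|\le\|r_k\|,\qquad|\mathbf u^k-\mathbf u_h(p^k)|\le\|r_k\|. \tag{4.6}
$$

**Proposition 4.1.** *For both methods, all $k\ge1$ and all $D\ge0$,*

$$
\|r_k\|\le2\mathcal E_h+2\Big(\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big)^{k-1}\|r_0\|, \tag{4.7}
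$$

$$
\|e^{-DT}r_0\|\le4\mathcal E_h+4e^{-\theta D/2}\|r_0\|. \tag{4.8}
$$

*Proof.* Let $c$ be the Chebyshev polynomial of degree $k-1$ for $[\theta,1]$, normalized by $c(0)=1$. It lies between 0 and 1 on $[0,\theta]$. By Lemma 3.1, $\|c(S_h)b\|$ is at most the right-hand side of (4.7). This proves (4.7) for MINRES.

For GMRES use $(1-z)c(z)$, as in [18, 27]. The pressure component of $c(T)r_0$ is $c(S_h)b$, and

$$
\|(I-T)(\mathbf v,q)\|^2=(S_hq,q)+\|(I-S_h)q\|^2\le\|q\|^2.
$$

Lemma 3.1 also gives $\|e^{-tS_h}b\|\le2\mathcal E_h+e^{-\theta t}\|b\|$. Insert this in (4.4) and use $\int_0^De^{-(D-t)}e^{-\theta t}dt\le2e^{-\theta D/2}$ to obtain (4.8). ∎

**Theorem 4.1.** *Let $\mathbf V_h,W_h,\mathbf g_h$ be arbitrary and $0<\theta<\beta^2$. Apply either method, as specified above, to the possibly inconsistent system (2.2). The following hold with an absolute constant $C$.*

*(a) Let $\tau>0$ satisfy $\tau\ge16\mathcal E_h$, and put $\Lambda=1+\log^+(\|r_0\|/\tau)$. There is a first $k$ with $\|r_k\|\le\tau$, and for this $k$*

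$$
k\le\frac{C\Lambda}{\sqrt\theta},\qquad|\mathbf u-\mathbf u^k|\le C\tau\sqrt{\frac\Lambda\theta},\qquad\|p-p^k\|\le C\tau\frac\Lambda\theta.
$$

*(b) Let $\Gamma\ge1/\theta$. Stop at the first $k$ such that step $k+1$ is not productive or has $\Sigma_{k+1}>\Gamma$. Then $k\le2\Gamma$, and*

$$
\Gamma^{-1/2}|\mathbf u-\mathbf u^k|+\Gamma^{-1}\|p-p^k\|\le C\big(\mathcal E_h+e^{-\theta\Gamma/120}\|r_0\|\big).
$$

*Proof.* Suppose $\Sigma_k\le\Gamma$ and $\Gamma\ge1/\theta$. On $[0,1/\Gamma]$ we have $|\pi_k(t)|\le(e^{\Gamma t}-1)/t\le2\Gamma$. Hence $\Gamma^{-1}\|\Pi_{1/\Gamma}p^k\|\le4\mathcal E_h$ by Lemma 3.1. Lemma 3.2 and (4.6) give

$$
\max\{\Gamma^{-1/2}|\mathbf u-\mathbf u^k|,\ \Gamma^{-1}\|p-p^k\|\}\le7\mathcal E_h+2\|r_k\|. \tag{4.9}
$$

(a) The step count follows from (4.7). If $k=0$, use (4.9) with $\Gamma=1/\theta$. Otherwise step $k$ is productive. For $D=2\theta^{-1}\log(16\|r_0\|/\tau)$, (4.8) gives $2\|e^{-DT}r_0\|\le\tau<\|r_{k-1}\|$. By Lemma 4.2(a), (4.9) applies with $\Gamma=60D\le C\Lambda/\theta$.

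(b) By (4.2) and (4.5), $\operatorname{Re}\sigma_j\ge1/2$, so $k\le2\Sigma_k\le2\Gamma$. Put $D=\Gamma/60$. If step $k+1$ is productive, then $\Sigma_{k+1}>60D$, and Lemma 4.2(a) forces $\|r_k\|\le2\|e^{-DT}r_0\|$.

If it is not productive, then $r_{k+1}=r_k$, and (4.1) gives $(Tr_k,r_k)=0$. By (4.5) and $T+T^*\ge0$, both $Tr_k$ and $T^*r_k$ vanish. Thus $\|r_k\|^2=(r_0,r_k)=(e^{-DT}r_0,r_k)$, and the same bound for $\|r_k\|$ holds. Now use (4.8) and (4.9). ∎

### 4.3 Sharpness of the logarithmic factors

Let $G:L_0^2(\Omega)\to\mathbf V$ be the adjoint of the divergence and put $S=G^*G$. Then $\beta^2I\le S\le I$, $\phi_j=S^{-j}p$ and $\mathbf z_j=G\phi_j$. On a polygon, the spectrum of $S$ contains a nondegenerate interval $J$ [8].

**Proposition 4.2.** *Let $\Omega$ be a polygon and $0<\theta<\beta^2$. Along a sequence $\epsilon\to0$ there are Stokes problems with $\mathbf g=0$ and $\|p\|=1$, and finite-dimensional spaces with $\mathcal E_h\le C\epsilon$, for which every MINRES iterate satisfies*

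$$
|\mathbf u-\mathbf u^k|\ge c\epsilon|\log\epsilon|^{1/2},\qquad\|p-p^k\|\ge c\epsilon|\log\epsilon|.
$$

*The constants are independent of $\epsilon$. The spaces are not claimed to be finite element spaces.*

*Proof.* Let $n$ be large. Divide $J$ into $2n+1$ equal intervals, and denote every second one by $J_0,\dots,J_n$. Choose a unit vector $p$ whose spectral measure gives mass $1/(n+1)$ to each $J_i$.

Points $t_i\in J_i$ satisfy $|t_i-t_j|\ge|i-j||J|/(3n)$. If $\deg\rho\le n$ and $\rho(0)=1$, Lagrange interpolation gives $1\le(6e/|J|)^n\max_i|\rho(t_i)|$. Taking $t_i$ to minimize $|\rho|$ on $J_i$, we obtain

$$
\|\rho(S)Sp\|\ge e^{-c_1n} \tag{4.10}
$$

with $c_1>0$ independent of $n$. Set $\epsilon=e^{-2c_1n}$.

Choose $m>n$ with $\sum_{j>m}(\theta/\beta^2)^j\le\epsilon$, and let $W'=\operatorname{span}\{S^jp:|j|\le m\}$. Take a unit vector $q_*\in L_0^2$ orthogonal to $W'+SW'$, and a divergence-free $\mathbf z\in\mathbf V$ with $|\mathbf z|=1$. Define

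$$
\mathbf v_*=\mathbf z+n^{-1/2}GS^{-1}q_*,\qquad\mathbf V_h=GW'+\mathbb R\mathbf v_*,\qquad W_h=W'+\mathbb Rq_*.
$$

Let $\mathbf g_h=0$, $\mathbf u=\epsilon\sqrt n\,\mathbf z$ and $\mathbf f=-\Delta\mathbf u+\nabla p$. Then $\varepsilon_0\le\epsilon/\beta$ and $\varepsilon_1=\dots=\varepsilon_m=0$, so $\mathcal E_h\le C\epsilon$.

We have $\nabla\cdot\mathbf v_*=n^{-1/2}q_*$ and $\mathbf v_*\perp GW'$. Thus $S_h$ acts on $W'$ as the compression of $S$, and $S_hq_*=t_*q_*$ with $t_*=1/(n|\mathbf v_*|^2)\in[1/(2n),1/n]$. For large $n$ this is the smallest eigenvalue of $S_h$. In particular, $G_h$ is injective, so odd MINRES steps repeat the preceding iterate.

The velocity $\mathbf u_h(p)=\epsilon\sqrt n\,\mathbf v_*/|\mathbf v_*|^2$ is the best approximation of $\mathbf u$. Hence $b=Sp-\epsilon nt_*q_*$, and both errors are at least $\|S_h^{1/2}(p-p^k)\|$.

If $k\le n$, the $W'$ component of $S_h(p-p^k)$ is $\rho_k(S)Sp$. By (4.10), both errors are at least $\sqrt\epsilon$.

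If $k>n$, then $\deg\rho_k>n$, because $r_n\ne0$ and $S_h$ is positive definite. By (4.2), all $\sigma_j\in[1,1/t_*]$. Therefore $0\le\rho_k(t_*)\le(1-t_*)^n\le e^{-1/2}$, and

$$
|(p-p^k,q_*)|=(1-\rho_k(t_*))\epsilon n\ge\epsilon n/3.
$$

The pressure error is at least $\epsilon n/3$, and the velocity error is at least $t_*^{1/2}\epsilon n/3$. Since $n$ is proportional to $|\log\epsilon|$, the result follows. ∎

### 4.4 Oseen flow and other inner products

Let $\mathbf a\in L^\infty(\Omega)^d$ be divergence-free. Add the convection operator $\mathbf a\cdot\nabla$ to the momentum equations in (1.1), (2.1) and (2.4), and hence to $A$ in both $\mathcal A$ and $\mathcal P_t$. Measure the velocity term of $\varepsilon_0$ in the full $H^1$ norm. With $G_h=A^{-1}B^T$ and $S_h=Q_h\nabla\cdot G_h$, formula (4.4) remains valid.

Let GMRES use any inner product whose norm satisfies

$$
\nu^{-1}\|(\mathbf v,q)\|_*\le\|\mathbf v\|_i+\|q\|\le\nu\|(\mathbf v,q)\|_* \tag{4.11}
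$$

for either $i=0$ or $i=1$. For nodal bases on quasi-uniform meshes, the case $i=0$ includes the Euclidean norm scaled by $h^{d/2}$.

**Theorem 4.2.** *There are positive constants $\theta_0,C_0,C,\gamma'$, depending only on $\Omega$, $\|\mathbf a\|_{L^\infty}$ and $\nu$, with the following property. Let $\theta\le\theta_0$, let $\tau>0$ satisfy $\tau\ge C_0\mathcal E_h$, and put $\Lambda=1+\log^+((\|r_0\|_*+\|p\|)/\tau)$. GMRES with zero initial pressure reaches $\|r_k\|_*\le\tau$ within $C\Lambda/\theta$ steps, and at the first such step*

$$
|\mathbf u-\mathbf u_h(p^k)|+\|p-p^k\|\le C\tau(\Lambda/\theta)^{\gamma'}.
$$

*Proof.* The Oseen form $a$ satisfies $\operatorname{Re}a(\mathbf v,\mathbf v)=|\mathbf v|^2$ and $|a(\mathbf v,\mathbf w)|\le\kappa|\mathbf v||\mathbf w|$ on complex $\mathbf V$, for some $\kappa\ge2$. As in Lemma 2.1, $\|\phi_j\|\le(\kappa/\beta)^{2j}\|p\|$. Take $\theta_0=\beta^2/(2\kappa^2)$. By Céa's lemma, Lemma 2.2 holds with its bounds multiplied by $C$. Also $\|G_h\|\le1$ and $\|S_h\|\le1$.

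Since $(S_hq,q)=\overline{a(G_hq,G_hq)}$, the operator $e^{-zS_h}$ is a contraction for $|\arg z|\le\arcsin(1/\kappa)$. Cauchy's estimate gives

$$
\|S_h^je^{-tS_h}\|\le j!(\kappa/t)^j. \tag{4.12}
$$

By (4.4) and (4.11), $\|e^{-zT}\|_*$ is uniformly bounded in the same sector. Hence $T$ satisfies the operator hypothesis of Lemma 4.2(b) with some constant $\kappa'$, and $\|T\|_*\le C$.

For $t\ge\kappa(m+1)/\theta$ and $j\le m+1$, the right-hand side of (4.12) is at most $\theta^j$. Apply this in (2.6) with the largest admissible $m$, and use $\theta^m\|\phi_m\|\le2^{-m}\|p\|$. For $t<\kappa/\theta$, use contractivity. We obtain, for all $t\ge0$ and some $c\in(0,1/2]$,

$$
\|e^{-tS_h}b\|+\theta\|e^{-tS_h}Q_hp\|\le C\mathcal E_h+Ce^{-c\theta t}\|p\|. \tag{4.13}
$$

By (4.4), the same bound holds for $\|e^{-tT}r_0\|_*$, with $\|p\|+\|r_0\|_*$ in place of $\|p\|$. For sufficiently large $C_0$ and $C_1$, both bounds are at most $\tau/(4\kappa')$ for all $t\ge D:=C_1\Lambda/\theta$.

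For $n\ge2eD\|T\|_*$, the Taylor polynomial of degree $n$ approximates $e^{-DT}$ to within $2^{-n}$. Therefore GMRES stops at some $k\le CD$. Lemma 4.2(b) gives $\Sigma_k\le CD^{1+\gamma}$.

Put $t=D+2\kappa\Sigma_k$. Since $p^k=\pi_k(S_h)b$,

$$
p^k-Q_hp=\int_0^te^{-sS_h}S_h(p^k-Q_hp)\,ds+\pi_k(S_h)e^{-2\kappa\Sigma_kS_h}e^{-DS_h}b-e^{-tS_h}Q_hp.
$$

The first term has norm at most $Ct\tau$, because $S_h(p^k-Q_hp)=\eta_0-(b-S_hp^k)$. For $k\ge1$, the coefficient bound and (4.12) give

$$
\|\pi_k(S_h)e^{-2\kappa\Sigma_kS_h}\|\le\sum_{j\ge1}\frac{\Sigma_k^j}{j!}\,\frac{(j-1)!}{(2\Sigma_k)^{j-1}}\le2\Sigma_k,
$$

while $\pi_0=0$. By (4.13), the other two terms are thus at most $2\Sigma_k\tau$ and $\tau/\theta$. Hence $\|p^k-Q_hp\|\le C\tau D^{1+\gamma}$. Lemma 2.2 and $\|G_h\|\le1$ complete the proof. ∎

## 5 Examples

This section derives rates for standard spaces. No numerical experiments are reported.

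Let $\Omega$ be a Lipschitz polygon or polyhedron, with a shape-regular simplicial mesh whose element diameters satisfy $h_K\le Ch$. Assume $h\le1/e$ and put $\ell=|\log h|$. Fix $m\ge1$ and assume the following.

- $\mathbf V_h$ contains the continuous piecewise polynomials of degree $m$ that vanish on $\partial\Omega$.
- $W_h$ contains all piecewise polynomials of degree $m-1$, or the continuous ones of degree $\max\{m-1,1\}$.
- $\mathbf f\in H^{m-1}(\Omega)^d$, $\mathbf g$ extends to a divergence-free field in $H^{m+1}(\Omega)^d$, and $\mathbf g_h$ is the nodal interpolant of this extension.

This covers $P_1$–$P_0$, all equal-order pairs, and the Scott–Vogelius pairs of any degree with no restriction on singular vertices.

We use three known estimates for the solution $(\mathbf z,\phi)\in\mathbf V\times L_0^2$ of $-\Delta\mathbf z+\nabla\phi=\mathbf F$, $\nabla\cdot\mathbf z=q$, where $q$ has mean zero. On a polygon, $\delta$ denotes the distance to the vertices, and $\|v\|_{m,a}^2=\sum_{|\alpha|\le m}\|\delta^{|\alpha|-a}\partial^\alpha v\|^2$.

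- **(R1)** If $0<s<1/2$, or if $\Omega$ is convex and $1/2<s<1$, then $\|\mathbf z\|_{1+s}+\|\phi\|_s\le C(\|\mathbf F\|+\|q\|_s)$ [10].
- **(R2)** On a convex polygon, $\|\mathbf z\|_2+\|\phi\|_1\le C(\|\mathbf F\|+\|q\|_1+\|q/\delta\|)$ [21].
- **(R3)** On a polygon, $\|\mathbf z\|_{m+1,3/2}+\|\phi\|_{m,1/2}\le C(\|\mathbf F\|_{m-1}+\|q\|_{m,1/2})$. This is the weighted shift theorem. It applies because the corner pencils have no eigenvalue with real part in $[0,1/2]$ [15, 23].

**Proposition 5.1.** *Under these assumptions, the following hold with constants independent of $h$.*

*(i) For $s$ as in (R1) and every sufficiently small fixed $\theta$, $\mathcal E_h\le Ch^s$.*

*(ii) On a convex polygon, $\mathcal E_h\le Ch$ for $\theta=c/\ell$ with $c$ sufficiently small.*

*(iii) On a polygon with $h_K\le Ch(\max_K\delta)^{1-1/(2m)}$, we have $\mathcal E_h\le Ch^m$ for every sufficiently small fixed $\theta$.*

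*Proof.* Suppose a norm $\|\cdot\|_X$ and numbers $L,a_h$ satisfy, for $\mathbf F=0$,

$$
\|\phi\|_X\le L\|q\|_X,\qquad\operatorname{dist}(\mathbf z,\mathbf V_h)+\operatorname{dist}(\phi,W_h)\le a_hL\|q\|_X. \tag{5.1}
$$

Then $\varepsilon_j\le a_hL^j\|p\|_X$ for $j\ge1$, so $\mathcal E_h\le\varepsilon_0+a_h\|p\|_X$ whenever $\theta\le1/(2L)$. In each case below, the regularity estimate applied to $(\mathbf u-\mathbf g,p)$ gives $\|p\|_X\le C$ and $\varepsilon_0\le Ca_h$. It remains to verify (5.1).

For (i), take $X=H^s$. By (R1) and standard approximation estimates, $L=C$ and $a_h=Ch^s$.

For (iii), take $\|\cdot\|_X=\|\cdot\|_{m,1/2}$. On these meshes, the two distances are at most $Ch^m\|\mathbf z\|_{m+1,3/2}$ and $Ch^m\|\phi\|_{m,1/2}$, by the weighted approximation argument of [1, 4]. Indeed, $h_K^m\le Ch^m\delta^{m-1/2}$ away from the vertices, and $h_K^{1/2}\le Ch^m$ next to them. Thus (R3) gives $L=C$ and $a_h=Ch^m$.

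For (ii), let $\|q\|_X$ be the infimum of $h^{-1}\|q'\|+\|q''\|_1$ over splittings $q=q'+q''$ into functions of mean zero. The planar Hardy inequality $\|v/(\delta\log(R/\delta))\|\le C\|v\|_1$, with $R$ fixed and large, implies $\|v/(\delta+h)\|\le C\ell\|v\|_1$. Given a splitting, put

$$
\tilde q=\frac\delta{\delta+h}\,q''-c'\delta,
$$

with $c'$ chosen so that $\tilde q$ has mean zero. Then $|c'|\le Ch\ell\|q''\|_1$, and

$$
h^{-1}\|q''-\tilde q\|+\|\tilde q\|_1+\|\tilde q/\delta\|\le C\ell\|q''\|_1.
$$

Apply (R2) to the datum $\tilde q$ and the energy estimate to $q-\tilde q$. This gives (5.1) with $L=C\ell$ and $a_h=Ch$. ∎

Meshes as in (iii) exist with $N=O(h^{-2})$ elements, so $h^m$ corresponds to the optimal order $N^{-m/2}$.

Table 1 lists the resulting orders. There $\tau$ is 16 times the bound in Proposition 5.1, and both Krylov methods start from $(\mathbf u_h(0),0)$.

**Table 1.** Upper bounds, up to constants, for the velocity error in $|\cdot|$ and the pressure error in $L^2$.

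| Case | Theorems 3.1, 3.2: velocity; pressure | MINRES/GMRES: velocity; pressure | MINRES/GMRES steps |
|---|---|---|---|
| (i) | $h^s$; $h^s$ | $h^s\ell^{1/2}$; $h^s\ell$ | $\ell$ |
| (ii) | $h\ell^{1/2}$; $h\ell$ | $h\ell$; $h\ell^2$ | $\ell^{3/2}$ |
| (iii) | $h^m$; $h^m$ | $h^m\ell^{1/2}$; $h^m\ell$ | $\ell$ |

Case (ii) contains the $P_1$–$P_0$ statement in the introduction. If the constants and the regularity are unknown, Theorem 4.1(b) can be used with $\Gamma=\ell^3$. For small $h$ it gives the orders of Proposition 5.1, multiplied by $\ell^{3/2}$ for the velocity and $\ell^3$ for the pressure.

## 6 Conclusions

For any conforming pair, the data and the exact pressure have only small components along the unstable modes of the Schur complement (Lemma 3.1). Consistency enforcement therefore extends from the constant mode to all modes below a threshold, and gives error bounds without a discrete inf-sup condition (Theorems 3.1 and 3.2). Block preconditioned MINRES and GMRES achieve the same accuracy, up to logarithms, on the unmodified system when they are stopped in time (Theorems 4.1 and 4.2).

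The estimates are not pressure-robust, since $\mathcal E_h$ depends on $p$. On ungraded meshes, the order we prove is limited by the regularity of the auxiliary problems (2.4), even if the solution itself is smooth. Inexact velocity solves, restarting and rounding errors have not been analyzed.
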